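# A Bandit Theory of Price Competition

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

There is no general theory of what becomes of prices when the stores that are experimenting with them take customers from one another. Rothschild [15] studied a store which must learn a fixed demand curve from its own sales. He showed that an optimal strategy may lead it to the wrong price. He also showed that, unless two prices are equally profitable, it almost surely ends by keeping one price forever. A collection of such stores displays lasting price dispersion. But these stores do not compete. Rothschild counted this a serious defect and said that he did not know how to remove it.

The difficulty is that a store with rivals does not sample from a fixed distribution. Its experiments disturb their sales and provoke their experiments, which in turn disturb its own sales. Its beliefs are no longer a martingale. The pricing game may have no pure equilibrium, so it is not evident that prices should come to rest at all.

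In this paper finitely many stores choose from finite lists of prices. Each store's probability of a sale lies strictly between zero and one and may depend on all the prices. Given the prices, sales are independent. Every store follows a strategy that is optimal for Rothschild's problem: it treats its demand as fixed and unknown, and does not model its rivals. Its prior is smooth, has full support, and may be correlated across prices.

Our main result is that *all stores almost surely stop changing their prices if the market is ordered*. This means that there is one measure of market conditions such that every store, at each of its own prices, sells at least as well when the measure is higher. Every duopoly in substitutes is ordered. So are the logit market, the symmetric linear market, and two standard search markets, with any number of stores.

Some such condition is needed. We exhibit an open set of markets in which three stores selling substitutes change their prices forever with positive probability. For two stores with two prices each, the market must be ordered if prices are to settle for all margins and priors. Rothschild's other conclusion, that a store may settle on any price, holds in every market.

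These results are of interest for two reasons. First, they give a convergence principle of an unfamiliar kind. The potential of Monderer and Shapley [13] governs what a player gains by moving while the others stand still. Our condition governs what he gains by standing still while the others move. It places no restriction on best replies, and it yields convergence in games where best replies cycle.

Second, the results allow optimally searching consumers and experimenting stores to be placed in the same market. With many identical stores, the resulting distribution of prices eventually freezes, and with probability close to one it is dispersed.

Section 2 describes the model and the idea of the argument. Section 3 contains the proofs. Section 4 discusses their implications and limits.

## 2. The Model

There are $N$ stores. Store $i$ has a finite list of at most $K$ prices and earns a margin $q_{ip}>0$ on a sale at price $p$. In each period the stores post a *profile* of prices $a=(a_1,\dots,a_N)$. Store $i$ then sells one unit with probability $\Pi_i(a)$, and otherwise sells nothing. Given the profile, these outcomes are independent of one another and of the past. We fix $\rho>0$ such that all the $\Pi_i(a)$ lie in $[\rho,1-\rho]$.

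A store sees only its own prices and sales. It believes that each of its prices $p$ has a fixed, unknown sale probability $\pi_p$. Its prior density is proportional to

$$h(\pi)\prod_p \pi_p^{\alpha_p-1}(1-\pi_p)^{\beta_p-1}, \tag{1}$$

where $\alpha_p,\beta_p>0$ and $h$ is strictly positive and continuously differentiable on the closed unit cube. This is somewhat stronger than the continuity assumed in [15]. As in that paper, a sale at one price may be informative about all the others.

The store follows a pure strategy which maximizes expected discounted profit under this belief, with discount factor $\delta\in(0,1)$. Price lists, margins, priors, and discount factors may differ across stores. A store *settles* if it changes its price only finitely often.

We call the market *ordered* if there is a real function $\Phi$ on profiles such that, for every store $i$,

$$a_i=a_i'\ \text{ and }\ \Phi(a)\le\Phi(a')\quad\text{imply}\quad \Pi_i(a)\le\Pi_i(a'). \tag{2}$$

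Equivalently, there is no cycle of profiles in which each step strictly raises the sale probability of some store whose price is unchanged in that step. (If there is no such cycle, number the profiles so that every such step raises the number.) Here are four classes of examples.

(i) *Duopoly.* If each of two stores sells at least as well when its rival's price is higher, take $\Phi=a_1+a_2$.

(ii) *Aggregative markets* [1]. With logit demand, $\Pi_i=e_i(a_i)/(1+\sum_j e_j(a_j))$ for positive functions $e_j$, and we take $\Phi=-\sum_j e_j(a_j)$. With linear demand and equal positive cross effects, take $\Phi=\sum_j a_j$.

(iii) *Shoppers and loyal customers* [18]. Suppose that a store's sale probability is a term depending on its own price, plus an equal share of the shoppers if it is among the cheapest. Rank profiles by their lowest price. Among profiles with the same lowest price, rank higher those in which fewer stores charge it.

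(iv) *Sequential search* [6]. Consumers want one unit and know the current distribution $F$ of prices. They sample stores with replacement at a cost $s$ per visit. Costs are uniform on $[0,\bar s]$, where $\bar s$ exceeds the difference between any two prices. It is optimal to accept any price up to the $v$ which solves $N^{-1}\sum_j(v-a_j)^+=s$.

Such a consumer buys from a given acceptable store with probability $1/(NF(v))$. Moreover $ds=F(v)\,dv$, and $v$ ranges up to $\bar s+\bar a$, where $\bar a$ is the mean price. Store $i$ therefore has market share $(\bar s+\bar a-a_i)/(N\bar s)$. We take sale probabilities proportional to these shares:

$$\Pi_i(a)=\frac{\bar s+\bar a-a_i}{2\bar s}. \tag{3}$$

This market is ordered by $\Phi=\bar a$, and $\rho$ can be chosen independently of $N$.

The reason that ordered markets settle is easiest to see when priors are independent across prices.¹ Each store then charges a price with the highest Gittins index. Only that index changes, so the second highest index never rises. It acts as a standard which the current price must meet.

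Among the profiles which recur infinitely often, take one with the largest $\Phi$. There each store earns at least as much as it earns at any other recurring profile in which it charges the same price. This amount must eventually exceed the store's standard strictly, because a price which at best broke even would be lost to a run of bad luck. So each return to this profile carries a probability, bounded away from zero, that nobody ever moves again.

With correlated priors there is no index theorem, and the standard can rise. Even a rise of order $1/n$ after $n$ trials could accumulate and defeat the argument. Most of the next section is devoted to showing that this does not happen.

¹ *Earlier work.* The index is due to Gittins and Jones [10], and we take the use of its running minimum from Weber [19]. Brezzi and Lai [5] use indices to prove incomplete learning for a single player. The frozen assessment of an unused action also drives the adaptive model of Sarin and Vahid [16]. Aoyagi [2] and Brânzei and Peres [4] prove convergence for several players who watch one another but do not affect one another's arms.

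Sellers who ignore their rivals appear in Kirman [12], Cooper et al. [7], and Wu and Zeevi [20]. Hansen et al. [11] and Douglas et al. [8] study collusion among bandit algorithms. Bichler et al. [3] prove that mean-based algorithms approach equilibrium prices in symmetric Bertrand games. Fudenberg and He [9] study populations of patient buyers and sellers who learn. Nyarko [14] shows that a single seller with a wrong model can cycle. We know of no earlier theorem giving almost sure convergence of discounted optimal bandit strategies which alter one another's payoffs.

## 3. Analysis of the Model

### A. *Preliminaries*

We generate sales by giving each price of each store its own sequence of independent uniform *draws*. A trial of that price uses the next draw, and produces a sale if the draw is at most $\Pi_i(a)$. Whatever the rivals do, a draw below $\rho$ forces a sale and a draw above $1-\rho$ forces a failure.

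Write $\mathbb P$ for the true probability and $\mathcal F_t$ for the history before period $t$. We use Lévy's theorem that $\mathbb P(\mathcal E\mid\mathcal F_t)\to1$ almost surely on any event $\mathcal E$ determined by the play. We also use two facts about random walks with bounded steps. A walk with positive mean stays nonnegative forever with positive probability. A nondegenerate walk with mean zero has lower limit $-\infty$.

Until Section 3C we consider one store and omit its subscript. The symbol $E$ denotes expectation under its current posterior. Constants $C$ depend only on $h$, $\delta$, and the margins.

If price $p$ has produced $s$ sales in $j$ trials, put

$$n_p=\alpha_p+\beta_p+j,\qquad x_p=\frac{\alpha_p+s}{n_p},\qquad r_p=q_px_p .$$

We call $n_p$ the *count* and $r_p$ the *record* of $p$. Its *balance at level* $\ell$ is $n_p(r_p-\ell)$. Each trial changes this balance by the realized profit minus $\ell$. For a set $A$ of prices, let $n_A$ be the smallest count in $A$, and let $x_A=(x_p)_{p\in A}$.

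The posterior is proportional to $h$ times a product of beta densities with means $x_p$. Integration by parts gives, for continuously differentiable $f$,

$$n_pE[(\pi_p-x_p)f]=E\big[\pi_p(1-\pi_p)(\partial_pf+f\,\partial_p\log h)\big]. \tag{4}$$

Thus, if $f$ and its first derivatives are bounded by a constant,

$$|E[(\pi_p-x_p)f]|\le C/n_p . \tag{5}$$

In particular $E(\pi_p-x_p)^2\le C/n_p$.

Let $\varphi_\sigma(\pi)$ be the expected discounted profit of a strategy $\sigma$ when the sale probabilities are $\pi$. Expected profit $t$ periods ahead is bounded, and it is affine in the sale probability of each price in each period separately. Its first and second derivatives in $\pi$ are therefore at most $C(1+t)^2$ in absolute value. Hence $\varphi_\sigma$ and its first two derivatives are bounded uniformly in $\sigma$. The same holds for the expected discounted number of trials of any price.

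Consider the rules which try $p$ at least once and decide from the outcomes when to stop. Let $w(\pi_p)\ge1$ be the expected discounted number of trials under such a rule. The *index* of $p$ is

$$G_p=\sup_w\frac{q_pE[\pi_pw]}{E[w]} .$$

We shall use two consequences of Weber's proof [19] of the index theorem.

(G1) If $\pi_p$ is independent of the other coordinates, then under any strategy the expected discounted profit from $p$ is at most $G_p$ times the expected discounted number of trials of $p$.

(G2) Suppose that the coordinates in $A$ are independent. A strategy confined to $A$ which begins with $p$ falls short of the best strategy confined to $A$ by at least $(1-\delta)(\max_{k\in A}G_k-G_p)$.

To see these, charge for each trial the lowest index which that price has had so far. Weber shows that expected discounted profit from each price is at most its expected discounted charges, which gives (G1). He also shows that equality holds for the index strategy, which pays the charges in decreasing order and so maximizes every partial sum of them. Then (G2) follows from the identity $\sum_t\delta^tc_t=(1-\delta)\sum_t\delta^t(c_0+\dots+c_t)$.

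### B. *Optimal Strategies and Their Properties*

Let $V$ be the store's maximal expected discounted profit under its current posterior.

**LEMMA 1.** *There is a constant $B$, depending only on $h$, $\delta$, and the margins, such that $|G_p-r_p|\le B/n_p$ for all $p$. If the store charges $p$, then*

$$(1-\delta)V\le r_p+B/n_p, \tag{6}$$

$$G_k\le r_p+B/n_p\quad\text{for all }k, \tag{7}$$

*and consequently*

$$r_k-B/n_k\le r_p+B/n_p\quad\text{for all }k. \tag{8}$$

*Proof.* The first assertion follows from (5) with $f=w$. Suppose that $p$ is charged. Let $\varphi^+$ and $\varphi^-$ be the profit functions of the strategies followed after a sale and after a failure. Then

$$V=q_pE\pi_p+\delta E[\pi_p\varphi^++(1-\pi_p)\varphi^-].$$

By (5), replacing the factors $\pi_p$ by $x_p$ changes the right side by at most $C/n_p$. Since $E\varphi^\pm\le V$, we obtain (6).

For $k\ne p$, the store could use any stopping rule on $k$ and charge $p$ ever after. Hence

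$$V\ge \frac{q_pE\pi_p}{1-\delta}+E[w(\pi_k)(q_k\pi_k-q_p\pi_p)].$$

With (5) and (6), this gives $q_kE[\pi_kw]\le r_pE[w]+C/n_p$. Dividing by $E[w]\ge1$ proves (7). ∎

The errors in Lemma 1 are as large as the effect of several sales. We need estimates whose errors are smaller than the effect of one.

**LEMMA 2.** *For each set $A$ of prices there are functions $b_p$ on $[0,1]^A$, $p\in A$, such that*

$$G_p=r_p+\frac{b_p(x_A)+o(1)}{n_p}$$

*uniformly as $n_A\to\infty$. These functions belong to a fixed bounded, equicontinuous family. They depend on the history only through the trials of prices outside $A$.*

*Proof.* Let $\bar h(z)$ be the average of $h$ when the coordinates in $A$ are held at $z$ and the others are integrated against their current beta densities. Apply (4) with $f=w$ and divide by $E[w]$. As $n_A\to\infty$, the coordinates in $A$ concentrate at $x_A$. The functions $h$ and $\partial_ph$ are uniformly continuous, and the functions $w$ and $w'$ are uniformly Lipschitz. We may therefore replace these coordinates by $x_A$, with an error that is $o(1)$ uniformly in $w$. This gives the formula with

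$$b_p(z)=q_pz_p(1-z_p)\Big(\sup_w\frac{w'(z_p)}{w(z_p)}+\partial_p\log\bar h(z)\Big).$$

The same continuity properties, and the lower bounds on $w$ and $h$, give boundedness and equicontinuity. ∎

**LEMMA 3.** *Let $E'$ denote expectation under the product of the posterior marginal of $\pi_p$ and the posterior marginal of the remaining coordinates. If $\sigma$ charges only prices in $A$ during its first $T$ periods, then*

$$|E\varphi_\sigma-E'\varphi_\sigma|\le\frac C{n_p}\big(n_A^{-1/2}+T^2\delta^T\big).$$

*The last term is absent if $\sigma$ never leaves $A$.*

*Proof.* Write $\pi=(z,y)$ with $z=\pi_p$. Let $\mu(dy\mid z)$ be the conditional posterior of $y$. If $z$ and $z'$ are independent draws from the marginal of $\pi_p$, then $E\varphi_\sigma-E'\varphi_\sigma$ is half the expectation of

$$\int[\varphi_\sigma(z,y)-\varphi_\sigma(z',y)]\,[\mu(dy\mid z)-\mu(dy\mid z')]. \tag{9}$$

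The signed measure in (9) has total mass zero. Its density with respect to the product of the beta distributions is at most $C|z-z'|$ in absolute value.

The first $T$ periods contribute to $\varphi_\sigma$ a function of the coordinates in $A$ alone, with bounded second derivatives. The later periods contribute a function whose first derivatives are at most $CT^2\delta^T$. So the integrand in (9) differs from a quantity independent of $y$ by at most

$$C|z-z'|\Big(\sum_{k\in A,\,k\ne p}|y_k-x_k|+T^2\delta^T\Big).$$

Thus (9) is at most $C(z-z')^2(n_A^{-1/2}+T^2\delta^T)$ in absolute value. Finally, $(z-z')^2$ has mean at most $C/n_p$. ∎

The product measure in Lemma 3 again has the form (1), with the current beta factors. Its bounds depend only on those of $h$. We may therefore apply (5) to it, and may repeat the operation on other coordinates.

Call $A$ *$T$-closed* at a given date if the store's strategy will charge only prices in $A$ in the next $T$ periods, whatever the outcomes. We enlarge $B$, if necessary, for the next lemma.

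**LEMMA 4.** *For every $\epsilon>0$ there are $T$ and $n_0$ with the following property. If $A$ is $T$-closed, $n_A\ge n_0$, and the store charges $p$, then for all $k\in A$*

$$G_p\ge G_k-\epsilon/n_A, \tag{10}$$

$$G_p\ge r_k-B/n_k-\epsilon/n_p. \tag{11}$$

*Proof.* Let $\sigma$ be the store's strategy, and take $T\ge2$. Let $\sigma_1$ follow $\sigma$ for $T-1$ periods and charge $p$ ever after. At the end of these periods $\sigma$ charges some price in $A$. By (8), and because records in $A$ move by at most $C/n_A$ per period, the record of that price exceeds the record of $p$ by at most $CT/n_A$. By (6), $\sigma_1$ falls short of $V$ by at most $CT\delta^T/n_A$.

Now make all the coordinates in $A$ independent, by applying Lemma 3 repeatedly. The marginals, and hence the indices, do not change. The value of every strategy confined to $A$ changes by at most $Cn_A^{-3/2}$. Applying (G2) to $\sigma_1$ gives

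$$(1-\delta)(G_k-G_p)\le C(T\delta^T+n_A^{-1/2})/n_A,$$

which proves (10).

For (11) we may assume $k\ne p$, and we make only $\pi_p$ independent of the rest. For large $T$ and $n_0$, Lemma 3 gives $E'\varphi_\sigma\ge V-\epsilon/n_p$.

Define a randomized strategy $\sigma_2$ as follows. It draws a fictitious value of $\pi_p$ from the posterior marginal and then follows $\sigma$. Whenever $\sigma$ calls for $p$, it charges $k$ instead, ignores the result, and supplies $\sigma$ with an outcome simulated from the fictitious value. Let $w(\pi)\ge1$ be the expected discounted number of trials of $p$ under $\sigma$. The value of $\sigma_2$ under the actual posterior is

$$E'\varphi_\sigma-E'[w\,(q_p\pi_p-q_k\pi_k)],$$

and this cannot exceed $V$. By (G1) and (5),

$$-\epsilon/n_p\le E'[w\,(q_p\pi_p-q_k\pi_k)]\le(G_p-r_k)E'[w]+C/n_k .$$

If $G_p\ge r_k$, then (11) is immediate. Otherwise it follows from this inequality and $E'[w]\ge1$. ∎

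We can now construct a substitute for the standard which never rises. Put

$$J=[\rho/2,\,1-\rho/2],\qquad c_0=\tfrac14\rho\min_pq_p,\qquad \epsilon=\tfrac14\rho c_0 .$$

If $x_p\in J$, a trial of $p$ moves its record by at least $2c_0/(n_p+1)$.

For a set $A$, let $z(r)$ be the point with coordinates $\min(r/q_k,1)$, $k\in A$. Define

$$D_p=r_p+\frac{b_p(z(r_p))-\epsilon}{n_p}\quad(p\in A),\qquad \Psi_A=\min_{p\in A}D_p .$$

A trial of $p\in A$ leaves the other $D_k$ unchanged. It changes $D_p$ by the change in $r_p$ plus $o(1/n_p)$.

Call the trial *low for $A$* if $D_p=\Psi_A$ when it is made. Set $\zeta=-c_0$ if its draw exceeds $1-\rho$, and $\zeta=2\epsilon$ otherwise. The mean of $\zeta$ is negative.

**LEMMA 5.** *There are $T$ and $n_0$ with the following property. Suppose that $A$ has at least two elements and is $T$-closed, that $n_A\ge n_0$, and that $x_k\in J$ for all $k\in A$. Then the increment of $\Psi_A$ is at most $\zeta/n_p$ at a low trial of $p$, and at most zero at any other trial.*

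*Proof.* If the trial is not low, the minimum is attained by some $D_k$ which does not change.

Suppose that it is low. Then $D_p\le D_k$ for all $k\in A$. Together with (8), this shows that all records in $A$ lie within $O(1/n_A)$ of one another. Thus $z(r_k)=x_A+o(1)$ for each $k\in A$, and Lemma 2 gives $G_k=D_k+(\epsilon+o(1))/n_k$. Applying (10) with $\epsilon/4$ in place of $\epsilon$, we find for large $n_0$ that

$$0\le D_k-D_p\le\frac\epsilon{n_p}-\frac\epsilon{n_k}+\frac\epsilon{2n_A}\qquad(k\in A).$$

Taking $k$ with the smallest count shows that $n_p\le2n_A$. Hence $D_k\le D_p+2\epsilon/n_p$ for every $k\in A$. Since $A$ contains some $k\ne p$, the minimum cannot rise by more than $2\epsilon/n_p$. A failure lowers $D_p$, and with it the minimum, by at least $c_0/n_p$. ∎

### C. *The Basic Results*

**THEOREM I.** *In any market, ordered or not, every profile is with positive probability the one on which the stores settle. If the stores have the same margins, prior, and strategy, there is a $c>0$, depending only on these, on $\delta$, and on $\rho$, such that with probability at least $1-Ke^{-c^2N/2}$ at least $cN/2$ stores settle on each price.*

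*Proof.* Consider one store. Along any sequence of outcomes in which some price has infinitely many trials and finitely many sales, every price is charged infinitely often. For the right side of (7) tends to zero along the trials of that price. But a price $k$ with bounded count has $G_k\ge r_k\min h/\max h$, which is bounded away from zero.

Fix a price $p$. Prescribe failures until $r_k+B/n_k<q_p\rho/4$ for every $k$. Next prescribe sales at $p$ and failures elsewhere until $x_p\ge\rho/2$. By the preceding observation both stages end in finite time, and finitely many forcing draws produce them. From then on, (8) excludes every other price as long as $x_p\ge\rho/2$.

This inequality holds forever if, for every $j$, at least $j\rho/2$ of the next $j$ draws for $p$ are below $\rho$. That event has positive probability. We have thus found an event of positive probability, determined by the store's own draws, on which it settles on $p$ whatever its rivals do. These events are independent across stores, which proves the first assertion. Hoeffding's inequality gives the second. ∎

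**THEOREM II.** *If the market is ordered, then with probability one every store settles. This holds for any finite price lists, any margins, any discount factors, and any priors of the form (1).*

*Proof.* Choose $T$ and $n_0$ so that Lemmas 4 and 5 hold for every store, each with its own $c_0$ and $\epsilon$. Let $Q$ be a set of at least two profiles, and let $A_i$ be the set of prices of store $i$ which occur in $Q$. Let $\mathcal E$ be the event that, from a fixed date $t_0$ on:

1. only profiles in $Q$ occur, and each occurs infinitely often;
2. for every $i$, each price $k\in A_i$ has $n_k\ge n_0$ and $x_k\in J$;
3. for every $i$, the set $A_i$ is $T$-closed.

Almost every path on which some store fails to settle lies in one of these countably many events. For the second requirement this follows from the strong law. For the third, suppose that $A_i$ is not $T$-closed at some date. Then store $i$ leaves $A_i$ with conditional probability at least $\rho^T$. By Lévy's theorem, this can be the case at only finitely many dates on the event defined by the first requirement. It therefore suffices to prove $\mathbb P(\mathcal E)=0$.

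Let $a^*$ maximize $\Phi$ on $Q$. Call store $i$ *active* if $A_i$ has at least two elements. For an active store write

$$p=a_i^*,\qquad u=q_p\Pi_i(a^*).$$

All statements below are made almost surely on $\mathcal E$, and the records mentioned are those of prices in $A_i$.

*Step 1. The lowest record eventually stays below some number less than $u$.*

By (2), after $t_0$ every trial of $p$ has sale probability at most $\Pi_i(a^*)$. Its balance at level $u$ is thus bounded above by a constant plus a nondegenerate random walk with mean zero. This balance has lower limit $-\infty$. Hence $\Psi_{A_i}\le D_p<u$ at infinitely many dates.

Fix such a date after $t_0$. For each price in $A_i$, list the values of $\zeta$ at its future trials which are low for $A_i$. Extend any finite list with fresh independent values. Whether a trial is low is known before its draw is used, so these are independent sequences of independent copies of $\zeta$. With probability bounded away from zero, all their partial sums are nonpositive.

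The weights $1/n_k$ decrease along each list. Summation by parts shows that the weighted partial sums are then nonpositive as well. By Lemma 5, $\Psi_{A_i}$ never again exceeds its present value. Lévy's theorem, applied to $\mathcal E\cap\{\limsup\Psi_{A_i}\ge u\}$, shows that this event is null. Since $D_k-r_k\to0$, the step is proved.

*Step 2. There is an $\eta>0$ such that, at all late dates when $p$ is charged, every other record is at most $u-\eta$.*

For every set $A$ and every $k\in A$, consider the sum of $(\zeta-\bar\zeta)/n_k$ over the trials of $k$ which are low for $A$, where $\bar\zeta<0$ is the mean of $\zeta$. This is a martingale bounded in mean square, so it converges. By Lemma 5, for $A\subset A_i$ with at least two elements, $\Psi_A$ can rise by only $o(1)$ over a late interval of time throughout which $A$ is $T$-closed.

By Step 1, choose $\ell_1<\ell_2<u$ so that the lowest record is eventually at most $\ell_1$. The price with that record is later charged again. By (8), there are therefore arbitrarily late dates at which all records are at most $\ell_1+o(1)$.

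Suppose that two records are at least $\ell_2$ at some date $t_2$ following one of these dates. Put $\Delta=(\ell_2-\ell_1)/(3K+3)$. Some interval $(\ell,\ell+3\Delta)\subset(\ell_1,\ell_2)$ contains no record at $t_2$. Let $A$ consist of the prices whose records lie above this interval. It has at least two elements. Let $t_1$ be the last date before $t_2$ at which all records are at most $\ell+\Delta$.

Strictly between $t_1$ and $t_2$, the highest record exceeds $\ell+\Delta$. By (8), any price charged then has a record above $\ell+\Delta/2$, both before and after the trial. Considering its last such trial, we see that it belongs to $A$. The records outside $A$ are thus constant, and at most $\ell$, during this interval.

Records move by $o(1)$ in $T$ periods. So (8) and the closedness of $A_i$ imply that $A$ is $T$-closed throughout the interval. Yet $\Psi_A$ rises over it by at least $2\Delta-o(1)$. This is impossible at late dates.

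Eventually, then, at most one record reaches $\ell_2$. When $p$ is charged, no other record exceeds $r_p+o(1)$, and so no other record exceeds $\ell_2+o(1)$. This proves the step.

*Step 3. Each late occurrence of $a^*$ may end the process.*

Fix $\eta>0$. Consider a late date $t$ at which $a^*$ is posted and the conclusion of Step 2 holds with this $\eta$ for every active store. We show that $\mathbb P(\mathcal E\mid\mathcal F_t)$ is bounded away from one.

Let $\bar q$ be the largest margin. Choose $R$, and then integers $M_1$ and $M_2$, so that for every store

$$2B/R\le\epsilon,\qquad c_0M_1>2B(1+R),\qquad M_2\eta/2-\bar qNKM_1>2B+2\epsilon .$$

For an active store, let $n$ be the count of $p$ at date $t$. Call another price in $A_i$ *familiar* if its count at $t$ is at least $Rn$, and *unfamiliar* otherwise. Consider the event that, for every active store:

- the next $M_1$ draws for each price other than $p$ force failures;
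- the next $M_2$ draws for $p$ force sales;
- for every $j$, at least $j(u-\eta/2)/q_p$ of the following $j$ draws for $p$ are at most $\Pi_i(a^*)$.

Its conditional probability is positive and does not depend on $t$. We claim that, on its intersection with $\mathcal E$, no store again charges a familiar price, and no store charges an unfamiliar price more than $M_1$ further times.

Up to the first violation of this claim, the profile differs from $a^*$ in at most $NKM_1$ periods. So, for any level $\ell\le u-\eta/2$, the balance of $p$ at level $\ell$ never falls below its value at $t$. Once the first $M_2$ trials of $p$ are complete, the balance exceeds that value by more than $2B+2\epsilon$.

Let $k$ be unfamiliar, with record $r$ and count $n'<Rn$ at date $t$. Take $\ell$ to be the smaller of $r$ and the record of $p$ at $t$. By (8), $\ell\ge r-B(1+R)/n'$, and the record of $p$ remains at least $\ell$. By (8) again, $k$ can be charged only if its record is at least $r-2B(1+R)/n'$. But $M_1$ failures lower its record by at least $c_0M_1/n'$, since $n'\ge M_1$ at late dates. So the first violation cannot involve an unfamiliar price.

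Let $k$ be familiar, and put $\ell=r_k+B/n_k$. At late dates $\ell\le u-\eta/2$. By (7), $k$ can next be charged only when $G_p\le\ell$. At date $t$, (11) gives

$$G_p\ge\ell-2\epsilon/n .$$

The trial of $p$ at date $t$ is a sale. Until its first $M_2$ trials are complete, only a bounded number of periods pass and $p$ has no failure. By Lemma 2 with $A=A_i$, its index throughout this time is at least $c_0/n$ above its value at $t$. Since $c_0>2\epsilon$, the index exceeds $\ell$.

The balance of $p$ at level $\ell$ was at least $-B-2\epsilon$ at date $t$. After the first $M_2$ trials it therefore exceeds $B$, and again $G_p>\ell$. So the first violation cannot involve a familiar price either.

The claim follows. It implies that $a^*$ is the only profile which recurs, contrary to the definition of $\mathcal E$. The event we have described is therefore disjoint from $\mathcal E$.

By Step 2, almost every path in $\mathcal E$ has infinitely many such dates $t$ for some rational $\eta>0$. Lévy's theorem gives $\mathbb P(\mathcal E)=0$. ∎

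A market with one store is always ordered. For priors of the form (1), Theorem II thus also removes the hypothesis in [15] that the prices differ in profitability.

### D. *Markets That Do Not Settle*

The next theorem shows that (2) cannot be replaced by the assumption that goods are substitutes. As in Shapley's example for fictitious play [17], the phases of the cycles grow geometrically.

**THEOREM III.** (a) *Let three stores be arranged in a circle. Each has prices $L<H$ with margins $3$ and $7$, independent uniform priors, and any discount factor. Suppose that all expected profits lie within $\theta=10^{-12}$ of the following values.*

- *At $H$: $2$ if the preceding store charges $H$, and $1-10^{-6}$ otherwise.*
- *At $L$: $2$ if the following store charges $H$, and $1-10^{-2}$ otherwise.*

*Then with positive probability no store settles.*

(b) *Suppose that two stores have two prices each and that the market is not ordered. For any discount factors, there are margins and independent beta priors under which, with positive probability, neither store settles.*

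In (a) a store always sells more at its lower price. These markets include an open set in which every store's sales are strictly increasing in each rival's price.

Call a path *regular from $t_0$* if the following holds for each store, each price, and each date $s\ge t_0$. The profit realized at that price between $t_0$ and $s$ differs from the sum of the corresponding expected profits by at most $s^{2/3}$. By Azuma's inequality, the conditional probability of regularity tends to one as $t_0\to\infty$, whatever the earlier history.

**LEMMA 6.** *Fix $c>0$. On a regular path, suppose that at date $t\ge t_0$ a store with two prices has both counts at least $ct$ and both records equal to $\ell+O(1/t)$. Suppose that until a date $t'=O(t)$ one price has expected profit at least $\ell+c$ and the other at most $\ell-c$. Then, between these dates, the worse price is charged $O(t^{2/3})$ times and its record remains $\ell+O(t^{-1/3})$.*

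*Proof.* The balance of the better price at level $\ell$ stays above $-O(t^{2/3})$. Its record therefore stays above $\ell-O(t^{-1/3})$. By (8), the same bound holds for the worse price whenever it is charged. After $j$ trials the balance of the worse price is at most $-cj+O(t^{2/3})$, so $j=O(t^{2/3})$. That many trials move its record by $O(t^{-1/3})$. ∎

*Proof of Theorem III.* (a) All balances are taken at level 1. Say that a *round begins* at date $t$ if:

1. the balances of $L$ at store 1 and of $H$ at store 3 lie in $[t/2,2t]$;
2. the other four records lie within $\theta$ of 1, and the two records of store 2 differ by $O(1/t)$;
3. all counts are at least a fixed fraction of $t$.

We follow a round on a regular path with $t$ large. Consider a store whose unused price has a record within $\theta$ of 1. By (8), at date $s$ it keeps its current price if the balance exceeds $\theta s+O(1)$. It abandons that price before the balance falls below $-\theta s-O(1)$.

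While stores 1 and 3 keep their prices, store 2 earns about 2 at $L$ and less than its record at $H$. By Lemma 6 the profile is $(L,L,H)$ in all but $O(t^{2/3})$ periods. The balance of store 1 falls at about $10^{-2}$ per period, and that of store 3 at about $10^{-6}$. Store 1 is therefore the first to change its price, at a date $t'\in[50t,202t]$. The balance of store 3 is then in $[0.49t,2.01t]$. By (8), applied at two successive dates, the records of store 1 differ by $O(1/t)$.

Lemma 6 now applies to store 1, whose better price is $H$. The profile is $(H,L,H)$ in all but $O(t^{2/3})$ periods. The balances of stores 1 and 2 rise at about 1 per period, while that of store 3 continues to fall at about $10^{-6}$. Store 3 changes its price at a date $t''\in[4\cdot10^5t,\,3\cdot10^6t]$. At that date the balances of $L$ at store 2 and of $H$ at store 1 lie in $[t''/2,2t'']$.

A new round thus begins at $t''$, with the stores renumbered cyclically, provided that requirements 2 and 3 persist. Each price of each store is charged for most of the interval $[t',t'']$ in at least one round out of three. All counts therefore remain above a fixed fraction of the date. Each change of price shifts the record of a store's unused price by $O(t^{-1/3})$. Since the dates grow geometrically, these shifts sum to less than $\theta/2$ if the first round begins late enough.

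It remains to reach such a first round, with the four records within $\theta/2$ of 1. Every finite sequence of outcomes has positive probability, so we may prescribe them. Let $m$ be large. At each store, let the first $m$ trials of each price be sales and the later ones failures. Stop when the store is first about to charge a price whose record is at most 1.

That price has had more than $m$ trials. By (7) so has the other, since otherwise its index would be at least $3/2$. Both records exceeded 1 before their latest trials. Hence, using (8), both are $1+O(1/m)$, and both counts are of order $m$.

From then on, prescribe failures at $H$ for store 1 and at $L$ for stores 2 and 3. At the remaining price of stores 1 and 3, prescribe evenly spaced sales yielding an average profit of 2. At $H$ for store 2, prescribe $\Lambda m$ sales followed by failures until its record returns to 1. By (8), each of the three failing prices is charged only $O(1)$ more times. If the constant $\Lambda$ is large, a round begins when store 2 finishes. Taking $m$ large completes the proof.

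(b) A market of this size which is not ordered has a cycle through all four profiles. We can therefore label the prices so that, at each of its prices, store 1 sells strictly better when the labels match, and store 2 sells strictly better when they differ.

Choose the margins so that the lower expected profit at every price is $1-d$. The higher ones lie in some interval $[1+g,1+g']$, where $g,g'>0$ do not depend on $d$ when $d$ is small. At each profile exactly one store earns its higher profit, and the other would do so if it changed its price.

Now say that a round begins at $t$ if one store has a price with balance in $[gt/2,2g't]$, the other three records are within $d^2$ of 1, the rival's records differ by $O(1/t)$, and all counts are of order $t$. By Lemma 6 the rival adopts its better price. The first store's balance then falls at rate $d$, and it changes its price at a date $t'$ with $gt/(3d)\le t'=O(t)$. For small $d$, the rival's balance at that date lies in $[gt'/2,2g't']$.

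A new round therefore begins with the roles exchanged. The requirements on records and counts persist as in (a). Finally, give the beta priors a large common count $t_0$, start the clock at $t_0$, and choose the prior means so that three records equal 1 and the fourth equals $1+g$. The first round then begins at once. ∎

## 4. Conclusion

Return to the search market (3), with $N$ identical stores. Consumers search optimally given the prices they face, and each store's sales depend on what every other store charges. By Theorem II there is almost surely a last price change. By Theorem I, except with a probability exponentially small in $N$, every price on the list is then kept by a fraction of the stores which is bounded away from zero. From that date each store really does face a constant probability of a sale, and its estimate of that probability converges to the truth. Dispersion persists without differences in cost, randomized pricing, or shifts in consumers' tastes.

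Theorem III shows that the form of competition matters. When the rival who threatens a store at one price is not the rival who threatens it at another, learning alone can produce an unending rotation of price cuts. By Theorem II, three is the least number of stores selling substitutes for which this can happen.

Several restrictions remain. Our stores optimize against a model which is wrong for as long as their rivals are moving, and we do not claim that their strategies form an equilibrium of the dynamic game. Price lists are finite. Sales are conditionally independent, and demand has no memory. As in [15], the priors do not permit certainty that demand slopes downward. Finally, we have shown (2) to be necessary only for two stores with two prices each. An exact characterization of the larger markets which always settle remains open.

## References

1. D. Acemoglu and M. K. Jensen, Aggregate comparative statics, *Games Econ. Behav.* **81** (2013), 27–49.
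2. M. Aoyagi, Mutual observability and the convergence of actions in a multi-person two-armed bandit model, *J. Econ. Theory* **82** (1998), 405–424.
3. M. Bichler, J. Durmann, and M. Oberlechner, Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion, arXiv:2412.15707.
4. S. Brânzei and Y. Peres, Multiplayer bandit learning, from competition to cooperation, arXiv:1908.01135.
5. M. Brezzi and T. L. Lai, Incomplete learning from endogenous data in dynamic allocation, *Econometrica* **68** (2000), 1511–1516.
6. J. A. Carlson and R. P. McAfee, Discrete equilibrium price dispersion, *J. Polit. Econ.* **91** (1983), 480–493.
7. W. L. Cooper, T. Homem-de-Mello, and A. J. Kleywegt, Learning and pricing with models that do not explicitly incorporate competition, *Oper. Res.* **63** (2015), 86–103.
8. C. Douglas, F. Provost, and A. Sundararajan, The illusion of collusion, arXiv:2411.16574.
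9. D. Fudenberg and K. He, Patient learning in endogenous environments, arXiv:2611.37896.
10. J. C. Gittins and D. M. Jones, A dynamic allocation index for the sequential design of experiments, *in* "Progress in Statistics," North-Holland, Amsterdam, 1974.
11. K. T. Hansen, K. Misra, and M. M. Pai, Algorithmic collusion: Supra-competitive prices via independent algorithms, *Marketing Sci.* **40** (2021), 1–12.
12. A. P. Kirman, Learning by firms about demand conditions, *in* "Adaptive Economic Models," Academic Press, New York, 1975.
13. D. Monderer and L. S. Shapley, Potential games, *Games Econ. Behav.* **14** (1996), 124–143.
14. Y. Nyarko, Learning in mis-specified models and the possibility of cycles, *J. Econ. Theory* **55** (1991), 416–427.
15. M. Rothschild, A two-armed bandit theory of market pricing, *J. Econ. Theory* **9** (1974), 185–202.
16. R. Sarin and F. Vahid, Payoff assessments without probabilities: A simple dynamic model of choice, *Games Econ. Behav.* **28** (1999), 294–309.
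17. L. S. Shapley, Some topics in two-person games, *in* "Advances in Game Theory," Princeton Univ. Press, Princeton, 1964.
18. H. R. Varian, A model of sales, *Amer. Econ. Rev.* **70** (1980), 651–659.
19. R. Weber, On the Gittins index for multiarmed bandits, *Ann. Appl. Probab.* **2** (1992), 1024–1033.
20. Y. Wu and A. Zeevi, Oblivious learning and collusive pricing, arXiv:2606.05363.
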